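# Proper losses for partial labels without a common equivalent loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study losses that recover posterior class probabilities from partial labels when the mixing matrix is only known to lie in a set $\mathcal Q$. Cid-Sueiro's Savage representation covers the case in which all matrices in $\mathcal Q$ induce the same supervised loss. We remove this hypothesis. For arbitrary $\mathcal Q$, every smooth proper loss is a series of generalized cross entropies, in which the prediction is replaced by a combination of commuting matrices. For finite $\mathcal Q$, and with no regularity assumption on the loss, a linear matrix inequality decides whether a strictly proper loss exists near almost any posterior. Finally, for $c\ge3$ classes and $d$ labels, the families of $w\ge3$ matrices that admit a strictly proper loss have positive measure exactly when $d>(w-1)(c-1)$. A common equivalent loss requires $d\ge wc$.

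## 1 Introduction

The mechanism that turns a true class into a partial or noisy label is seldom known, and it may change from one instance to the next. One therefore wants a single loss that is proper for a whole set of mixing matrices.

Cid-Sueiro [1, Theorem 4.3] represented such losses by inserting a virtual label into Savage's formula. That theorem concerns losses whose *equivalent loss*, the expected loss given the true class, is the same for all matrices in the set. Later work analyzed the matrices admitted by linear transformations of a conventional loss [2], and forward and backward corrections [3] [4] [5]. For one known left-invertible matrix, all proper losses are characterized in [6]. Frongillo and Kash [7] characterize general elicitation through convex functions that are flat on level sets, which leaves the task of finding these functions.

The hypothesis of a common equivalent loss is restrictive. It excludes even the log-likelihood under coarsening at random [8] [9]. Here we describe what is possible without it, for sets of matrices with no assumed structure.

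Our starting point is that properness imposes differential equations on the Bayes risks, an idea related to Osband's principle [10]. The main proof follows the duality and division scheme of Malgrange and Ehrenpreis [11], with a primitive of the Fantappiè kernel [12] in place of the exponential. Related transforms represent holomorphic solutions of homogeneous systems [13]. A division theorem of Siu [14] lets us treat losses that are not analytic.

Sec. 2 states the problem and Sec. 3 introduces matrix-logarithmic losses. Sec. 4 shows that they are universal and gives the existence test. Sec. 5 determines how many matrices one loss can serve, and Sec. 6 concludes.

## 2 Formulation

### 2.1 Notation

There are $c\ge2$ classes and $d$ labels $z$. We write $\mathcal P_c$ for the probability simplex, $\mathbf 1$ for an all-ones vector, and $\mathcal T=\{u\in\mathbb R^c:\mathbf 1^Tu=0\}$. The set of left-stochastic $d\times c$ matrices is $\mathcal M$. A posterior $\eta$ and a matrix $M\in\mathcal M$ produce the label distribution $M\eta$.

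A *region* $\Omega$ is a compact convex subset of $\mathcal P_c$ with nonempty interior in the hyperplane $\mathbf 1^T\eta=1$. The main cases are $\mathcal P_c$ itself and, for losses unbounded at the boundary, $\{\eta\in\mathcal P_c:\min_j\eta_j\ge\epsilon\}$. A function on $\Omega$ is *smooth* if it has a $C^\infty$ extension to the hyperplane. Derivatives along $u\in\mathcal T$ are written $Df[u]$.

### 2.2 Learning under an unknown mixing matrix

Fix a nonempty $\mathcal Q\subset\mathcal M$. A loss is a map $l:\Omega\to\mathbb R^d$ with components $\ell(z,\hat\eta)$. Its equivalent loss under $M$ is $M^Tl$, and we set $h_M(\eta)=(M\eta)^Tl(\eta)$. The loss is $\mathcal Q$-*proper* on $\Omega$ if

$$h_M(\eta)\le (M\eta)^Tl(\hat\eta)\qquad\text{for all }M\in\mathcal Q,\ \eta,\hat\eta\in\Omega. \tag{1}$$

It is *strictly* $\mathcal Q$-proper if equality forces $\hat\eta=\eta$. A smooth $\mathcal Q$-proper loss is *strongly* $\mathcal Q$-proper if $-D^2h_M(\eta)[u,u]\ge\epsilon_0\|u\|^2$ for some $\epsilon_0>0$ and all $M,\eta,u$. All three properties pass to the convex hull of $\mathcal Q$. A loss $\nu$ is *neutral* if $M^T\nu$ is constant on $\Omega$ for each $M\in\mathcal Q$. Adding a neutral loss does not affect (1).

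Three scenarios illustrate the problem.

A. *A common left inverse.* Some matrix $\tilde Y$, with columns $\tilde y_z$ summing to one, satisfies $\tilde YM=I$ on $\mathcal Q$. The $\tilde y_z$ are virtual labels in the sense of [1].

B. *Coarsening at random.* Labels are vectors $z\in\{0,1\}^c\setminus\{0\}$, and $m_{zj}=\lambda_zz_j$ with $\lambda$ unknown. The loss $-\log z^T\hat\eta$ is proper, but its equivalent loss depends on $\lambda$.

C. *Three classes, five labels, two unknown parameters.* Let $y\in\mathbb R^2$ be affine coordinates of $\eta$. For $\|\theta\|\le1/2$ put $S_\theta=\begin{pmatrix}1+\theta_1&\theta_2\\ \theta_2&1-\theta_1\end{pmatrix}$. The first four labels have probabilities $\frac15\mathbf 1+\epsilon(\theta,S_\theta y)$, with $\epsilon>0$ small. The expression $\hat y^TS_\theta\hat y-2\hat y^TS_\theta y$ is affine in these probabilities, so it is the expectation of a loss. This loss is strongly proper, and the shape of its Bayes risk depends on $\theta$.

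We seek a single form that accounts for these scenarios and all others.

### 2.3 Linear relations among mixing matrices

Choose $M_1,\dots,M_w\in\mathcal Q$ with the same linear span as $\mathcal Q$. Let $\mathcal E\subset\mathbb R^d$ and $\mathcal K\subset(\mathbb R^c)^w$ be the range and the kernel of

$$(u_1,\dots,u_w)\mapsto\sum_iM_iu_i .$$

Take a basis $(\kappa_1^\rho,\dots,\kappa_w^\rho)$, $1\le\rho\le m$, of $\mathcal K$. Define the $w\times m$ matrix of linear forms

$$P_{i\rho}(\xi)=\xi^T\kappa_i^\rho,\qquad \xi\in\mathbb C^c. \tag{2}$$

Let $C=\{s\eta:s>0,\ \eta\in\Omega\}$. We extend a loss to $C$ by $l(s\eta)=l(\eta)$, and put $H_M(x)=(Mx)^Tl(x)$ and $H_i=H_{M_i}$.

**Lemma 2.1** *If $l$ is $\mathcal Q$-proper, then for each $M\in\mathcal Q$ the function $H_M$ is concave and homogeneous of degree one, and $\nabla H_M=M^Tl$ at every interior point of differentiability. In the sense of distributions, $H=(H_1,\dots,H_w)$ satisfies $P(\partial)^TH=0$ in the interior of $C$.*

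**Proof** By (1), $H_M(x)=\min_{\hat\eta}x^TM^Tl(\hat\eta)$. Thus $H_M$ is concave and $M^Tl(x)$ is a supergradient at $x$. It follows that $\sum_i(\kappa_i^\rho)^T\nabla H_i=l^T\sum_iM_i\kappa_i^\rho=0$ almost everywhere. Concave functions are locally Lipschitz in the interior, so this also holds for distributions. ∎

**Lemma 2.2** *Suppose that $l$ is smooth and*

$$(M\eta)^TDl(\eta)[u]=0\qquad\text{for all }M\in\mathcal Q,\ \eta\in\Omega,\ u\in\mathcal T. \tag{3}$$

*Then $D^2h_M[u,u]=(Mu)^TDl[u]$, and $l$ is (strictly) $\mathcal Q$-proper if and only if every $h_M$ is (strictly) concave.*

**Proof** By (3), $Dh_M[u]=(Mu)^Tl$, which gives the second derivative. It also gives $(M\eta)^Tl(\hat\eta)=h_M(\hat\eta)+Dh_M(\hat\eta)[\eta-\hat\eta]$. Hence (1) says that $h_M$ lies below its tangents. ∎

## 3 Matrix-logarithmic losses

In [1], the mean of a virtual label is $\eta$. We allow it to be a matrix that depends only on $\eta$, applied to a vector that depends only on $M$.

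**Definition** A *virtual model* for $\mathcal Q$ consists of commuting real $n\times n$ matrices $X_1,\dots,X_c$ and a real $n\times d$ matrix $R$ with the following property. Writing $X(u)=\sum_ju_jX_j$, for each $M\in\mathcal Q$ there is $a_M\in\mathbb R^n$ such that

$$RMu=X(u)\,a_M\qquad\text{for all }u\in\mathbb R^c. \tag{4}$$

The columns $r_z$ of $R$ are the virtual labels. Suppose that $X(\eta)$ has no eigenvalue in $(-\infty,0]$ for $\eta\in\Omega$, and that $b\in\mathbb R^n$ satisfies $b^TR=0$. Using the principal matrix logarithm, we call

$$\ell(z,\hat\eta)=-\,b^T\log X(\hat\eta)\;r_z \tag{5}$$

a *matrix-logarithmic loss* for $\mathcal Q$ on $\Omega$.

The unknown vector $a_M$ does not appear in (5). These losses form a vector space, since we may take direct sums of models and rescale $b$.

To build a model, it suffices to give commuting $X_j$ and vectors $a_1,\dots,a_w$ with

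$$\sum_iX(\kappa_i^\rho)a_i=0\qquad(1\le\rho\le m). \tag{6}$$

Indeed, we may then define $R\sum_iM_iu_i=\sum_iX(u_i)a_i$ on $\mathcal E$, and $R=0$ on $\mathcal E^\perp$.

**Example** Let $\Omega$ lie in the interior of $\mathcal P_c$. In scenario A, take $X(u)=\operatorname{diag}(u,\mathbf 1^Tu)$, $r_z=(\tilde y_z,1)$, $a_M=\mathbf 1$ and $b=(\mathbf 1,-1)$. Then (5) is the virtual-label cross entropy $-\tilde y_z^T\log\hat\eta$. In scenario B, take $X(u)=\operatorname{diag}((z^Tu)_z,\mathbf 1^Tu)$, $r_z=(e_z,1)$ with $e_z$ a unit vector, $a_M=(\lambda,1)$ and $b=(\mathbf 1,-1)$. Then (5) is $-\log z^T\hat\eta$.

**Theorem 3.1** *Every matrix-logarithmic loss satisfies (3), and*

$$h_M(\eta)=-b^TX(\eta)\log X(\eta)\,a_M,\qquad -D^2h_M(\eta)[u,u]=b^TX(\eta)^{-1}X(u)^2a_M. \tag{7}$$

**Proof** Commutativity gives $D\log X(\eta)[u]=X(\eta)^{-1}X(u)$. Using (4) twice,

$$(M\eta)^TDl[u]=-b^TX(\eta)^{-1}X(u)X(\eta)a_M=-b^TX(u)a_M=-b^TRMu=0 .$$

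The formulas (7) follow from (4) and Lemma 2.2. ∎

## 4 Proper losses for arbitrary sets of mixing matrices

### 4.1 A universal representation

Our main result is that (5) generates every smooth proper loss, however the equivalent loss varies with $M$.

**Theorem 4.1** *Let $\mathcal Q$ be any nonempty set of mixing matrices and $\Omega$ any region. A smooth loss is (strictly) $\mathcal Q$-proper on $\Omega$ if and only if*

$$\ell(z,\hat\eta)=\nu(z,\hat\eta)-\sum_{k=1}^\infty b_k^T\log X^{(k)}(\hat\eta)\;r_{k,z}, \tag{8}$$

*where:*

1. *$\nu$ is smooth and neutral, and each term is a matrix-logarithmic loss for $\mathcal Q$ on $\Omega$;*
2. *the series converges uniformly on $\Omega$ with all its derivatives;*
3. *for each $M\in\mathcal Q$, the function $-\sum_kb_k^TX^{(k)}(\eta)\log X^{(k)}(\eta)\,a_{k,M}$ is (strictly) concave on $\Omega$.*

**Proof** Given in the Appendix.

**Corollary 4.2** *If some loss is strongly $\mathcal Q$-proper on $\Omega$, then so is a single loss of the form (5).*

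**Proof** The partial sums in (8) have the form (5). Their quadratic forms $(Mu)^TDl[u]$ converge to those of the given loss. The convergence is uniform over $\eta\in\Omega$, unit vectors $u$, and the bounded set $\mathcal Q$. Apply Lemma 2.2 to a long partial sum. ∎

### 4.2 Nonsmooth losses

For some sets of mixing matrices, singular losses cannot be avoided.

**Example** Take three noncollinear interior points $v_1,v_2,v_3$ of $\mathcal P_3$, and $2\times3$ matrices $A_i$ with kernels $\mathbb Rv_i$. For $\theta\in[1,2]^3$ and a small $\epsilon>0$, let the first six rows of $M(\theta)$ be the three blocks $\frac17\mathbf 1\mathbf 1^T+\epsilon\theta_iA_i$. A seventh row makes the matrix stochastic.

Put $\omega_i(\eta)=A_i\eta/\|A_i\eta\|$, with $\omega_i(v_i)=0$. The expression $-\sum_i\theta_i\,\omega_i(\hat\eta)^TA_i\eta$ is linear in $M(\theta)\eta$, so it is an expected loss. It is minimized at $\hat\eta=\eta$. Any minimizer lies on the line through $\eta$ and $v_i$, for each $v_i\ne\eta$. Two of these lines are distinct, so the loss is strictly proper on $\mathcal P_3$.

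Now let $l$ be any continuous proper loss. By Lemma 2.1 and linearity, $\nabla H_B=B^Tl$ on the open orthant for each $B$ in the span of the family. The matrix $B_i=\partial M/\partial\theta_i$ satisfies $B_iv_i=0$, so $H_{B_i}$ is invariant under translation along $v_i$. Hence $B_i^Tl(x)=B_i^Tl(x+tv_i)\to B_i^Tl(v_i)$ as $t\to\infty$, and $B_i^Tl$ is constant. Since $M(0)\eta$ does not depend on $\eta$, neither do the minimizers of the expected loss. Thus no continuous loss is strictly proper.

Virtual models nevertheless generate nonsmooth losses as well, if we give up property (3) for the individual terms. This follows quickly from a classical approximation theorem.

**Proposition 4.3** *For every $\mathcal Q$-proper loss there are a neutral loss $\nu$, virtual models for $\mathcal Q$ and vectors $b_k$ such that*

$$\ell(z,\hat\eta)=\nu(z,\hat\eta)+\sum_kb_k^T\exp X^{(k)}(\hat\eta)\,r_{k,z}\qquad\text{for almost every }\hat\eta\in\Omega .$$

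**Proof** Mollifying $H$ gives smooth solutions of $P(\partial)^TF=0$ on convex open sets exhausting the interior of $C$. By concavity, their gradients converge to $\nabla H$ wherever it exists. On a convex open set, exponential-polynomial solutions of a constant-coefficient system are $C^\infty$-dense in all smooth solutions [11, §7.6]. So there is a sequence of real exponential-polynomial solutions $F$ with $\nabla F_i\to M_i^Tl$ at every point of differentiability of $H$. By homogeneity, almost every point of $\Omega$ is such a point.

For each $F$, the $F_i$ and their derivatives span a finite-dimensional space. On it let $X_j=\partial_j$ and $a_i=F_i$, and let $b$ be evaluation at $0$. Then (6) holds and $u^T\nabla F_i(x)=b^T\exp X(x)\,RM_iu$. The associated losses therefore converge almost everywhere to the orthogonal projection of $l$ onto $\mathcal E$. Take successive differences, and let $\nu$ be the projection of $l$ onto $\mathcal E^\perp$. ∎

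### 4.3 A test for admissible scenarios

Near almost every posterior, singular losses offer no advantage, and existence is a finite-dimensional question.

Let $\mathsf S$ be the module of polynomial vectors $q\in\mathbb R[\xi]^w$ such that $\xi_j^Nq\in P\,\mathbb R[\xi]^m$ for some $N$ and all $j$. This is the saturation of the column module of $P$, and it can be computed with Gröbner bases [15, Ch. 15]. Let $f_1,\dots,f_w$ be the unit vectors of $\mathbb R[\xi]^w$. A tuple $S=(S_1,\dots,S_w)$ of symmetric $c\times c$ matrices acts linearly on vectors of quadratic forms by

$$(\xi^Tu)(\xi^Tu')f_i\mapsto u^TS_iu' .$$

Let $\mathcal B$ be the linear space of tuples that annihilate the degree-two part of $\mathsf S$.

**Theorem 4.4** *Let $\mathcal Q=\{M_1,\dots,M_w\}$. There is a null set $\mathcal N$, depending only on $\mathcal Q$, such that the following are equivalent for every interior point $v\notin\mathcal N$ of $\mathcal P_c$.*

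1. *Some loss, of any regularity, is strictly $\mathcal Q$-proper on a neighbourhood of $v$.*
2. *There is $S\in\mathcal B$ such that, for every $i$, $S_iv=0$ and $S_i$ is positive definite on $\mathcal T$.*
3. *Some matrix-logarithmic loss is strongly $\mathcal Q$-proper on a neighbourhood of $v$.*

**Proof** The points where 2 holds form a semialgebraic set, whose boundary is null. We put this boundary in $\mathcal N$.

The graded module $\bar{\mathsf F}=\mathbb R[\xi]^w/\mathsf S$ has no nonzero element annihilated by all the $\xi_j$. So each of its finitely many associated primes meets the linear forms in a proper subspace. Hence multiplication by $t=\xi^Tv$ is injective on $\bar{\mathsf F}$ unless $v$ lies in one of finitely many proper subspaces. We add these points to $\mathcal N$.

Clearly 3 implies 1.

*2 implies 3.* The degree-two part $\bar{\mathsf F}_2$ injects into $\mathsf G=\bar{\mathsf F}/(t-1)\bar{\mathsf F}$. Indeed, if $q\ne0$, injectivity of $t$ shows that $(t-1)q$ has nonzero components in two different degrees.

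By Krull's intersection theorem, each nonzero element of $\mathsf G$ survives in $\mathsf G/\mathfrak n^k\mathsf G$ for some maximal ideal $\mathfrak n$ and some $k$. These quotients are finite-dimensional by the Nullstellensatz. Since $\bar{\mathsf F}_2$ is finite-dimensional, intersecting finitely many of the submodules $\mathfrak n^k\mathsf G$ gives a finite-dimensional quotient $Y$ of $\mathsf G$ into which $\bar{\mathsf F}_2$ injects.

On $Y$ let $X(u)$ be multiplication by $\xi^Tu$, and let $a_i$ be the class of $f_i$. Then (6) holds, $X(v)=I$, and the $a_i$ generate $Y$ under the $X_j$. The tuple $S$ defines a functional on $\bar{\mathsf F}_2$, which we extend to a functional $b$ on $Y$. We have

$$b^TRM_iu=b^TX(u)X(v)a_i=u^TS_iv=0,$$

so $b^TR=0$. The loss (5) is defined near $v$, and (7) gives $-D^2h_{M_i}(v)[u,u]=u^TS_iu$. By continuity it is strongly proper near $v$.

*1 implies 2.* Suppose that $l$ is strictly proper near $v$ and that 2 fails. Since $v\notin\mathcal N$, it fails on a ball around $v$. For $\eta$ in this ball, consider the convex cone

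$$\mathcal C(\eta)=\{S\in\mathcal B:\ S_i\succeq0,\ S_i\eta=0\text{ for all }i\}.$$

Let $S^\circ$ be a relative interior point. Then $\ker S_i^\circ\subset\ker S_i$ for all $S\in\mathcal C(\eta)$. As $S^\circ$ does not satisfy 2, there are an index $i$ and a unit vector $u(\eta)\in\mathcal T$ with

$$S_iu(\eta)=0\qquad\text{for all }S\in\mathcal C(\eta). \tag{9}$$

This condition is semialgebraic. Semialgebraic selections exist and are smooth on a dense open set [16]. On a smaller ball we may therefore take $i$ fixed and $u$ smooth.

We work on the open cone over this ball, and extend $u$ and $\mathcal C$ to be constant on rays. By concavity, the negative distributional Hessians of $H_1,\dots,H_w$ are positive semidefinite matrix-valued measures. Write them as $S(x)\mu$, where $\mu$ is the sum of their traces. The gradients are homogeneous of degree zero, so each matrix in $S(x)$ annihilates $x$, for $\mu$-almost every $x$.

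Let $q\in\mathsf S$ have degree two. By Lemma 2.1, the distribution $q(\partial)^TH$ is annihilated by every $\partial_j^N$, so it is a polynomial. It is also homogeneous of degree $-1$, so it is zero. Hence $S(x)\in\mathcal C(x)$ for $\mu$-almost every $x$.

By (9), the distributional derivative of $\nabla H_i$ along the smooth nonvanishing field $u$ is zero. Straighten the field locally and apply Fubini's theorem. Since $M_i^Tl=\nabla H_i$ almost everywhere, $M_i^Tl$ takes the same value at two distinct points of some integral curve. The function $\mathbf 1^Tx$ is constant on that curve, so these points correspond to distinct predictions. They have the same equivalent loss under $M_i$, contradicting strict properness. ∎

## 5 The number of admissible matrices

Suppose that each label comes from one of $w$ known mechanisms, chosen with unknown, instance-dependent probabilities that do not otherwise depend on the class. We then need a loss that is proper for $\mathcal Q=\{M_1,\dots,M_w\}$. Below, "almost every" refers to Lebesgue measure on the tuples in $\mathcal M^w$.

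**Theorem 5.1** *Let $c,w\ge3$.*

(a) *If $d\le(w-1)(c-1)$, then for almost every tuple no loss is strictly $\mathcal Q$-proper on any region.*

(b) *If $d>(w-1)(c-1)$, then every tuple in some nonempty open set has a matrix-logarithmic loss that is strongly $\mathcal Q$-proper on all of $\mathcal P_c$.*

(c) *For almost every tuple, a strictly $\mathcal Q$-proper loss with a common equivalent loss exists if and only if $d\ge wc$.*

**Proof** View each row of $[M_1\cdots M_w]$ as a $w\times c$ matrix, and let $\mathcal A$ be the complex span of the rows. It is spanned by $\mathbf 1\mathbf 1^T$ and the first $d-1$ rows, and those rows vary freely in an open set.

(a) Let $\mathcal W$ consist of the complex matrices of rank at most one, together with those of the form $\alpha\mathbf 1^T+\mathbf 1\beta^T$. Modulo $\mathbf 1\mathbf 1^T$, it lies in an algebraic cone of dimension at most $w+c-1$ in $\mathbb C^{wc-1}$. By hypothesis $(d-1)+(w+c-1)\le wc-1$, so a generic subspace of dimension $d-1$ meets this cone only at zero. Thus, for almost every tuple,

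$$\mathcal A\cap\mathcal W=\mathbb C\,\mathbf 1\mathbf 1^T. \tag{10}$$

Suppose that (10) holds and a strictly proper loss exists. The proof of Theorem 4.4 gives a loss (5), strongly proper near some $v$, with $X(v)=I$ and with $a_1,\dots,a_w$ generating $\mathbb R^n$ under the $X_j$. For each $y\in\mathbb C^n$, the matrix $A(y)$ with rows $y^TRM_i$ lies in $\mathcal A$.

Let $y$ be a common left eigenvector, with $y^TX(u)=(\xi^Tu)y^T$. Then $\xi^Tv=1$, and (4) gives $A(y)=\alpha\xi^T$ with $\alpha_i=y^Ta_i$. Since the $a_i$ generate, $\alpha\neq0$, and $(\alpha,\xi)$ determines $y$. By (10), $\xi=\mathbf 1$, and after scaling $\alpha=\mathbf 1$. So $y$ is unique up to scale, and all the matrices $X(u)-(\mathbf 1^Tu)I$ are nilpotent.

If $n>1$, take a common left eigenvector modulo $y$. This gives $y'\notin\mathbb Cy$ with

$$y'^TX(u)=(\mathbf 1^Tu)y'^T+(\beta^Tu)y^T .$$

Here $\beta\ne0$ by uniqueness of $y$, and $\beta^Tv=0$. Then $A(y')=\alpha'\mathbf 1^T+\mathbf 1\beta^T$ with $\alpha'_i=y'^Ta_i$. This contradicts (10), because $\beta$ is not a multiple of $\mathbf 1$. Hence $n\le1$, so $X(\eta)=I$ on $\mathcal P_c$ and the loss is zero, a contradiction.

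(b) It suffices to treat $d=(w-1)(c-1)+1$. For larger $d$, merge the surplus labels. This is a continuous surjection on tuples, and losses (5) pull back under it. Put $m=wc-d=w+c-2$, fix an interior $v\in\mathcal P_c$, and let $t=\xi^Tv$.

*A base tuple.* Choose positive definite operators $S_1=I,S_2,\dots,S_w$ on $\mathcal T\cong\mathbb R^{c-1}$ with no common complex eigenvector. For instance, let $S_2$ be diagonal with distinct entries and $S_3=I+\mathbf 1\mathbf 1^T$. To each $\kappa\in\mathcal T^w$ with $\sum_iS_i\kappa_i=0$, associate the bilinear form $\sum_i\alpha_i\zeta^T\kappa_i$.

These forms have no common zero $(\alpha,\zeta)$ in $\mathbb{CP}^{w-1}\times\mathbb{CP}^{c-2}$. At such a zero we would have $\alpha_i\zeta=S_iu$ for some $u\ne0$ and all $i$, and $u$ would be a common eigenvector. The product has dimension $m-1$, so $m$ generic real choices $\kappa^1,\dots,\kappa^m$ already have no common zero. They are linearly independent, since any $m-1$ such forms do have one.

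Their span $\mathcal K^0$ is orthogonal to the all-ones vector. Let $\mathbf 1,y_1,\dots,y_{d-1}$ be a basis of $(\mathcal K^0)^\perp$. For small $\epsilon>0$, the rows $\mathbf 1/d+\epsilon y_k$ and $\mathbf 1/d-\epsilon\sum_ky_k$ form a positive stochastic tuple with kernel $\mathcal K^0$. For this tuple,

$$\operatorname{rank}P(\xi)=w\quad\text{for all nonzero }\xi\in\mathbb C^c\text{ with }\xi^Tv=0. \tag{11}$$

For nearby tuples we can choose $P$ continuously, and (11) persists by compactness.

*A continuous family of models.* Let $\mathsf F=\mathbb R[\xi]^w/P\,\mathbb R[\xi]^m$. We use the Buchsbaum–Rim theorem [15, Theorem A2.10]: if the maximal minors of a $w\times m$ matrix of linear forms generate an ideal of codimension at least $m-w+1$, then its cokernel has a graded free resolution whose ranks and degrees depend only on $w$ and $m$.

Here $m-w+1=c-1$. By (11), the theorem applies both over $\mathbb R[\xi]/(t)$ and over $\mathbb R[\xi]$. The Hilbert series of $\mathsf F/t\mathsf F$ and $\mathsf F$ are therefore $B(s)/(1-s)^{c-1}$ and $B(s)/(1-s)^c$, with the same polynomial $B$ for all nearby tuples. Comparing the two series shows that multiplication by $t$ is injective on $\mathsf F$. By (11), $\mathsf F/t\mathsf F$ is finite-dimensional. So for one fixed $k\ge2$, the map $t:\mathsf F_k\to\mathsf F_{k+1}$ is bijective for all nearby tuples.

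On $\mathsf F_k$ set $X(u)=t^{-1}(\xi^Tu)$ and $a_i=t^kf_i$. Since $t$ is injective, these operators commute and satisfy (6). The matrix $R$ is the injective map $t^{k-1}:\mathsf F_1\cong\mathbb R^d\to\mathsf F_k$. All these spaces are cokernels of continuous matrices of constant rank. In suitable bases, $X$, $a_i$ and $R$ therefore depend continuously on the tuple.

*The loss.* At the base tuple, $P$ involves only the forms $\xi^Tu$ with $u\in\mathcal T$. Hence $\mathsf F_k=\bigoplus_{j\le k}t^{k-j}(\mathsf F/t\mathsf F)_j$, and $X(u)$ raises $j$ by one when $u\in\mathcal T$. Let $b$ vanish on the summands with $j\ne2$, and put

$$b^TX(u)X(u')a_i=u^TS_iu'\qquad(u,u'\in\mathcal T).$$

This is well defined because $\sum_iS_i\kappa_i^\rho=0$. The range of $R$ consists of the summands with $j\le1$, so $b^TR=0$. For every $\eta\in\mathcal P_c$, the matrix $X(\eta)=I+X(\eta-v)$ is unipotent, and the quadratic form in (7) equals $u^TS_iu$.

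For nearby tuples, project $b$ orthogonally onto $\ker R^T$. By continuity and compactness of $\mathcal P_c$, the eigenvalues of $X(\eta)$ stay near $1$ and the quadratic forms stay uniformly positive definite. Theorem 3.1 and Lemma 2.2 give (b).

(c) If $d\ge wc$, then $[M_1\cdots M_w]$ is injective for almost every tuple. The $M_i$ then have a common left inverse $\tilde Y$, and $l=\tilde Y^T\tilde l$ works for any strictly proper supervised loss $\tilde l$.

If $d<wc$, then for almost every tuple $\mathcal A$ does not contain $\mathbf 1e_1^T$. So some $(u_i)\in\mathcal K$ has $u=\sum_iu_i\ne0$. A common equivalent loss satisfies $u^T\tilde l=l^T\sum_iM_iu_i=0$. Take an interior $\eta$ not parallel to $u$ and a small $\epsilon\neq0$. The distinct posteriors $\eta$ and $(\eta+\epsilon u)/(1+\epsilon\mathbf 1^Tu)$ have proportional expected losses, so the loss is not strictly proper. ∎

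**Example** With three classes and seven labels, a common equivalent loss can serve at most two generic matrices. Losses (5) serve an open set of families of four. For almost every family of five, no strictly proper loss exists.

## 6 Conclusions

Virtual labels remain universal when the equivalent loss may vary with the mixing matrix, provided that the condition $\tilde YM=I$ is replaced by $RM\eta=X(\eta)a_M$. This gives a representation of all smooth proper losses, an existence test that covers losses of any regularity, and the exact generic limit on the number of matrices. The test is local. We have not obtained a finite test for existence on the entire simplex, where singular losses can be indispensable.

## Appendix: Proof of Theorem 4.1

Suppose that (8) holds. Each term satisfies (3), and so does $\nu$. Hence $l$ satisfies (3). The function in condition 3 differs from $h_M$ by a linear function, so Lemma 2.2 shows that condition 3 is equivalent to (strict) properness. It remains to expand a smooth $\mathcal Q$-proper loss $l$ as in conditions 1 and 2.

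Besides Cartan's Theorem B and Krull's intersection theorem, we use two published results.

**Division** [14, Theorem 2]. Let $\mathcal D\subset\mathbb C^c$ be a bounded pseudoconvex open set and $P$ a matrix holomorphic near its closure. Suppose that $\gamma$ is bounded by a constant times a negative power of the distance to $\partial\mathcal D$. If $PG=\gamma$ has a holomorphic solution on $\mathcal D$, then it has one with a bound of the same type.

**Laplace transforms** [17, §12]. Let $\bar C$ be a closed convex cone containing no line, and let $C^\circ$ be the interior of its dual cone. The transform $\tau\mapsto\langle\tau,e^{-\xi^Tx}\rangle$ is a bijection from the tempered distributions supported in $\bar C$ onto the holomorphic functions on $\{\operatorname{Re}\xi\in C^\circ\}$ that are bounded by $A(1+\|\xi\|)^N(1+\operatorname{dist}(\operatorname{Re}\xi,\partial C^\circ)^{-N})$ for some $A,N$.

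*Step 1: duality.* Fix $v\in\Omega$. Let $\mathcal L$ be the space of matrix-logarithmic losses with $X(v)=I$ and $R=0$ on $\mathcal E^\perp$. They take values in $\mathcal E$ and vanish at $v$. Give the smooth losses the topology of uniform convergence of all derivatives on $\Omega$.

It suffices to show that $l$ lies in the closure of $\mathcal L+\{\text{smooth neutral losses}\}$. Indeed, the orthogonal projection of $l-l(v)$ onto $\mathcal E$ is then the limit of a sequence in $\mathcal L$. The remainder is neutral, and successive differences give (8).

By the Hahn–Banach theorem, we must prove $T(l)=0$ for every continuous linear functional $T$ that vanishes on $\mathcal L$ and on the smooth neutral losses. The $d$ components of $T$, applied to a scalar function, give a vector in $\mathcal E$, and they give zero on constants. Using a linear right inverse of $(u_i)\mapsto\sum_iM_iu_i$ on $\mathcal E$, we can write, for every smooth loss $l'$,

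$$T(l')=\sum_{i,j}T_{ij}\big((M_i^Tl')_j\big),\qquad T_{ij}(1)=0,\qquad |T_{ij}f|\le A\|f\|_{C^N(\Omega)}. \tag{12}$$

Let $T_i=(T_{i1},\dots,T_{ic})$.

*Step 2: a logarithmic transform.* Put $\delta(\xi)=\min_{\eta\in\Omega}|\xi^T\eta|/\|\eta\|$ and $U=\{\xi\in\mathbb C^c:\delta(\xi)>0\}$. Then $\delta$ is the distance to the complement of $U$. The function $-\log\delta$ is continuous on $U$ and is a supremum of pluriharmonic functions, so $U$ is pseudoconvex.

For $\xi\in U$, the convex set $\xi^T\Omega$ avoids $0$, so it carries a branch of the logarithm. Define

$$g_i(\xi)=T_i\big(\eta\mapsto\log\xi^T\eta\big).$$

Since $T_i(1)=0$, the branch is irrelevant. The function $g_i$ is holomorphic and homogeneous of degree zero. By (12), it is bounded by a constant times a power of $\|\xi\|/\delta(\xi)$.

*Step 3: local division.* We claim that there are $p_1,\dots,p_w\in\mathbb R^c$ such that

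$$\gamma_p(\xi)=\big(\xi^T(g_i(\xi)-p_i)\big)_{i=1}^w$$

has the form $PG$, with $G$ holomorphic, near each point of $U$. Both $\gamma_p$ and $P$ are homogeneous of degree one, and $\xi^Tv\ne0$ on $U$. So it is enough to work in the hyperplane $\xi^Tv=1$.

For $\zeta\in U$ in this hyperplane, let $\mathcal O_\zeta$ be the ring of holomorphic germs on the hyperplane, with maximal ideal $\mathfrak m_\zeta$. Consider the finite-dimensional real vector spaces

$$Y_{\zeta,k}=\mathcal O_\zeta^w\big/\big(P\mathcal O_\zeta^m+\mathfrak m_\zeta^k\mathcal O_\zeta^w\big).$$

Let $X(u)$ be multiplication by $\xi^Tu$, and let $a_i$ be the class of the $i$-th unit vector. Then (6) holds and $X(v)=I$. The only possible eigenvalues of $X(\eta)$ are $\zeta^T\eta$ and its conjugate. They avoid $(-\infty,0]$, because the segment from $\zeta^Tv=1$ to $\zeta^T\eta$ avoids $0$. The formula $\log X=\int_0^1(X-I)(I+s(X-I))^{-1}ds$ shows that $\log X(\eta)$ is multiplication by $\log\xi^T\eta$.

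Let $Y$ be a finite direct sum of these models, and let $[\gamma_0]$ be the class in $Y$ of $\gamma_p$ for $p=0$. Every $b$ with $b^TR=0$ defines a loss in $\mathcal L$. Applying (12) and (4) to this loss gives

$$0=b^T\sum_{i,j}T_{ij}\big(\log X(\cdot)\big)X_ja_i=b^T[\gamma_0].$$

Hence $[\gamma_0]$ lies in the range of $R$. Equivalently, the affine subspace $\{p\in\mathbb R^{cw}:[\gamma_p]=0\text{ in }Y\}$ is nonempty.

This family of subspaces is closed under finite intersections, so a member of least dimension is contained in all the others. Choose $p$ in that member. Then $\gamma_p\in P\mathcal O_\zeta^m+\mathfrak m_\zeta^k\mathcal O_\zeta^w$ for all $\zeta$ and $k$. Krull's theorem gives $\gamma_p\in P\mathcal O_\zeta^m$, proving the claim.

*Step 4: homogeneous division with bounds.* Let $\mathcal D=U\cap\{\|\xi\|<2\}$. Theorem B gives a holomorphic solution of $PG=\gamma_p$ on $\mathcal D$, and the division theorem gives one of polynomial growth at $\partial\mathcal D$.

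Replace $G(\xi)$ by its average over the points $\lambda\xi$ with $|\lambda|=1$. Since $P$ and $\gamma_p$ have the same degree, it is still a solution, with the same bound. Now $\lambda\mapsto G(\lambda\xi)$ is holomorphic on a punctured disc and constant on a circle, so it is constant. Thus $G$ extends to $U$, homogeneous of degree zero. Its bound on the unit sphere gives

$$PG=\gamma_p,\qquad\|G(\xi)\|\le A'\big(\|\xi\|/\delta(\xi)\big)^{N'}\quad\text{on }U. \tag{13}$$

*Step 5: divergence-free distributions.* Let $C$ be the cone over $\Omega$. If $\operatorname{Re}\xi\in C^\circ$, then $\delta(\xi)\ge\delta(\operatorname{Re}\xi)=\operatorname{dist}(\operatorname{Re}\xi,\partial C^\circ)$. By (13), each component $G_\rho$ is the Laplace transform of a tempered distribution $\sigma_\rho$ supported in $\bar C$.

Define vector-valued distributions $\tau_i$ by

$$\langle\tau_i,\varphi\rangle=-\int_0^\infty T_i\big(\eta\mapsto\varphi(s\eta)\big)\,\frac{ds}{s}.$$

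The integral converges at $0$ because $T_i(1)=0$. Each $\tau_i$ is tempered and supported in $\bar C$. Its Laplace transform is $g_i$, by Frullani's formula $\log a=\int_0^\infty(e^{-s}-e^{-sa})\,ds/s$ for $\operatorname{Re}a>0$.

With $\delta_0$ the unit mass at the origin, set

$$J_i=\tau_i-p_i\delta_0-\sum_\rho\kappa_i^\rho\,\sigma_\rho .$$

By (13), its transform satisfies $\xi^T\hat J_i(\xi)=0$, so $\operatorname{div}J_i=0$. The transform is also homogeneous of degree zero, so $\langle J_i,\varphi(\lambda\,\cdot)\rangle$ does not depend on $\lambda>0$. Differentiating in $\lambda$ gives

$$\langle J_i,x^T\nabla\varphi\rangle=0\qquad\text{for every test function }\varphi. \tag{14}$$

*Step 6: pairing with the loss.* Extend $l$ smoothly, with compact support, to the hyperplane $\mathbf 1^T\eta=1$. Extend it further along rays to the half-space $s=\mathbf 1^Tx>0$, and define $H_i$ there as before. Choose $\chi\in C_c^\infty(0,\infty)$ with $\int\chi(s)\,ds/s=1$. Then $\chi(s)H_i$ is a test function, and $\operatorname{div}J_i=0$ gives

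$$0=\langle J_i,\nabla(\chi H_i)\rangle=\langle J_i,\chi\nabla H_i\rangle+\langle\mathbf 1^TJ_i,\chi'H_i\rangle .$$

Since $H_i/s$ is homogeneous of degree zero, $\chi'H_i=x^T\nabla(\chi H_i/s)$. So the last term vanishes by (14).

By Lemma 2.1, $\chi(\nabla H_i-M_i^Tl)$ vanishes in the interior of $C$, and hence with all its derivatives on $\bar C$. A distribution supported in $\bar C$ annihilates such a test function. Therefore $\langle J_i,\chi M_i^Tl\rangle=0$.

Now sum over $i$. The terms in $\delta_0$ vanish because $\chi=0$ near $0$. The terms in $\sigma_\rho$ vanish because $\sum_iM_i\kappa_i^\rho=0$. By (12), what remains is

$$0=\sum_i\langle\tau_i,\chi M_i^Tl\rangle=-T(l)\int_0^\infty\chi(s)\frac{ds}{s}=-T(l).$$

This is what Step 1 required. ∎
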